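# Two Complementary-Label Questions per Instance Attain the Fully Supervised Minimax Rate for the F-Measure and the Jaccard Index over Finite Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**—A set of *complementary labels* (CLs) can be collected with one yes/no question: the annotator is shown some labels and is asked whether all of them are irrelevant. We determine how many such questions replace a full multi-label annotation. The learner chooses the questions, sees $n$ instances from an arbitrary distribution with nonempty label sets, and selects one of $N$ classifiers. For the instance-averaged F-measure and Jaccard index, two questions per instance give expected regret $\mathcal O(\sqrt{\log N/n})$. This is the minimax rate of full supervision, and the constant depends neither on the number of labels $K$ nor on the number of relevant labels. One question is not enough: for $N\ge K^{12}$ and $n\ge\log 2N$, its minimax regret has order $\min\{\sqrt{\log K\log N/n},(\log N/n)^{1/3}\}$. If answers are flipped independently at a known rate below $1/2$, a bounded expected number of questions per instance still gives the supervised rate. Finally, a continuous function of precision and recall can be optimized to any fixed accuracy from $\mathcal O(\log N)$ instances and boundedly many questions each, uniformly in $K$, exactly when it is constant on the set where precision or recall vanishes. The bounds count questions, not their length or the computation.

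**Index Terms**—Complementary label learning, multi-label learning, F-measure, Jaccard index, minimax rate, annotation cost.

## 1 Introduction

In *multi-label learning* (MLL), each instance has a set of relevant labels among $K$ candidates. Such sets are expensive to obtain. Identifying $k$ relevant labels takes at least $\log_2\binom Kk$ yes/no answers in the worst case. Learning from *complementary labels* (CLs), which are labels known to be irrelevant, aims to reach the same classifier with much less work [1], [2].

Gao, Zhu, Xu and Zhang [1] introduced MLL with multiple CLs per instance. They suggest a simple way to collect the data: show the annotator a candidate set, and record it as a set of CLs if none of its labels applies. They model the result as a uniformly random set of irrelevant labels. Their goal is convergence to the best supervised classifier at rate $\mathcal O(1/\sqrt n)$. They leave erroneous CLs to future work.

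The question behind this proposal is how much is lost when such confirmations replace full annotations. The main difficulty is the unknown number of relevant labels. A long random proposal is almost always rejected when many labels are relevant, and a short one is almost always accepted when few are. The uniform model discards this information, and we show that it does not permit consistent learning in general.

We therefore keep the annotation step of [1], but let the learner choose the proposals and observe the answers. For the F-measure and the Jaccard index, the outcome is as follows. Here $d=\log 2N$ for a class of $N$ classifiers, $n\ge d$, and the distribution is arbitrary apart from having nonempty label sets.

| Feedback on each instance | Minimax regret |
|---|---|
| A uniform CL set of size at most $K-2$, as in [1] | does not tend to $0$ |
| One question (lower bound for $N\ge K^{12}$) | $\Theta(\min\{\sqrt{d\log K/n},\ (d/n)^{1/3}\})$ |
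| Two questions | $\Theta(\sqrt{d/n})$ |
| The full label set | $\Theta(\sqrt{d/n})$ |

Our contributions are the following.

- We prove that two questions per instance attain the supervised minimax rate, with no dependence on $K$. With independent answer errors of known rate, a bounded expected number of questions suffices.
- We find the rate for one question. Its first term is attained by truncating an unbiased estimator that uses random proposals and only the accepted CL sets.
- We characterize the continuous functions of precision and recall that can be learned from $\mathcal O(\log N)$ instances with boundedly many questions each.

Section 2 reviews earlier work. Section 3 gives the setting and the unbiased estimator. Section 4 presents the two-question method, Section 5 its limits, and Section 6 concludes. Proofs are in the appendices.

## 2 Related Work

### 2.1 Complementary Labels in Multi-Label Learning

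Single and multiple CLs were first studied in multi-class classification [3], [4]. Their multi-label versions were introduced in [2] and [1] under uniform generation, and a ranking loss was proposed in [5]. Wang et al. [6] obtain consistency for the Hamming and ranking losses when each irrelevant label is revealed with an instance-independent probability.

For set-valued prediction, Cohen et al. [7] study one uniformly random *relevant* label per instance. They show that vanishing regret for the average of precision and recall is impossible in the agnostic setting, and they give multiplicative guarantees instead.

### 2.2 Learning from Label Queries

Su et al. [8] derive an unbiased risk estimator from a random subset query when each instance has exactly one label. Cabannes et al. [9] form stochastic gradients from one query per example. Hutton et al. [10] bound the realizable sample complexity for a general query family, up to factors that include logarithms of the number of classes.

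With bandit feedback, Erez et al. [11], [12] show that the leading term of the agnostic sample complexity need not depend on the number of classes. An additive term that grows with this number remains. Our bound has no such term, and it allows label sets of unknown and varying size.

### 2.3 Tools Used in This Paper

The Jaccard case of Lemma 4 is Broder's MinHash identity [13], which has also been used to build fully supervised surrogates [14]. Exploration that gives every hypothesis a low-variance estimate goes back to [15], and [12] learns it with exponential weights [16]. Algorithm 1 uses this idea. Its additional step is to merge lightly weighted labels into intervals and charge the resulting bias to the variance.

Theorem 7 uses Wald's sequential test [17]. The stopping device in the proof of Theorem 9 is similar to the truncation in [18]. The projection argument for Theorem 10 is of the kind used in [19].

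## 3 Learning with Complementary Questions

### 3.1 Preliminaries

Let $\mathcal Y=\{1,\dots,K\}$ with $K\ge2$. Pairs $(\boldsymbol x,Y)$ are drawn independently from an unknown distribution $p$, with $\emptyset\ne Y\subseteq\mathcal Y$. A predicted set $A$ is scored by the Jaccard index or by an F-measure with $0<\alpha<1$:

$$J(A,Y)=\frac{|A\cap Y|}{|A\cup Y|},\qquad F_\alpha(A,Y)=\frac{|A\cap Y|}{\alpha|A|+(1-\alpha)|Y|}.$$

The usual F1 score has $\alpha=1/2$. We write $u$ for the chosen score and put $\gamma=\alpha/(1-\alpha)$. Unless stated otherwise, positive constants $c,C$ depend only on $u$.

Let $\mathcal F$ be a class of $N\ge2$ maps $f:\mathcal X\to2^{\mathcal Y}$, and let $d=\log2N$. Define

$$U(f)=\mathbb E\,u(f(\boldsymbol x),Y).$$

The *regret* of $\hat f$ is $\max_{f\in\mathcal F}U(f)-U(\hat f)$, which is its excess risk for the loss $1-u$. No classifier is assumed to fit the data.

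A *complementary question* proposes a set $S\subseteq\mathcal Y$. The annotator *accepts* if $S\cap Y=\emptyset$, so that $S$ is a set of CLs, and *rejects* otherwise. Instances arrive one at a time. An $r$-question learner asks at most $r$ questions about each, using everything seen so far, and finally outputs $\hat f\in\mathcal F$.

Let $\mathcal E_r(n,K,N)$ be the minimax expected regret of such learners, for the worst instance space and class of size $N$. Define $\mathcal E_{\rm full}$ in the same way for learners that observe $Y$. For $n\ge d$,

$$c\sqrt{d/n}\le\mathcal E_{\rm full}(n,K,N)\le\mathcal E_r(n,K,N).\tag{1}$$

The first inequality follows from the classical fact that a binary class of VC dimension $V\ge1$ has minimax excess error at least a constant times $\min\{1,\sqrt{V/n}\}$ [20, Ch. 5]. Take the label sets $\{1\},\{2\}$ and $V=\lfloor\log_2N\rfloor$.

### 3.2 Data Generation Process

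In Eq. (2) of [1], a size $s$ is drawn independently of $(\boldsymbol x,Y)$, and the learner receives a uniform $s$-subset of $\mathcal Y\setminus Y$. This amounts to repeating random proposals of size $s$ until one is accepted, and forgetting the rejections.

**Theorem 1.** *Let $K\ge3$, and let $s$ have any distribution on $\{1,\dots,K-2\}$. There are two distributions that give the same data under this model, and a class of two classifiers, such that every learner has expected regret at least $c$ under one of the distributions, for every $n$. One of the classifiers has different Hamming risks under the two distributions.*

The proof is in Appendix A. On binary predictions, the MAE loss of [1] is the Hamming loss. Hence Lemma 2 and Theorem 3 of [1] cannot hold as stated. The proof of that lemma replaces $\sum_Yp(\boldsymbol x,Y)$ by $(2^K-2)p(\boldsymbol x,Y)$. We use neither statement.

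The information survives if each instance receives exactly one proposal. Draw $\tau>0$ from the density

$$\omega(\tau)=\frac{1}{Z\,(\sqrt{\tau/K}+\tau+\tau^2)},\tag{2}$$

where $Z$ is the normalizing constant. Put each label in $S$ independently with probability $\beta=1-e^{-\tau}$. This proposal does not depend on the instance, the class or earlier answers.

### 3.3 The Risk-Consistent Estimator

For a predicted set $A$, write $a=|A|$ and $\nu=|A\cap S|$. Define

$$\psi_J(A)=a\,\mathbb I(\nu=0)-\frac{1-\beta}{\beta}\,\mathbb I(\nu=1),\qquad
\psi_{F_\alpha}(A)=\frac{e^{-\gamma a\tau}}{1-\alpha}\Big(a-\frac\nu\beta\Big),$$

$$\bar u(f)=\mathbb I(S\text{ is accepted})\,\frac{\psi_u(f(\boldsymbol x))}{\omega(\tau)}.\tag{3}$$

**Theorem 2.** *For every distribution and every classifier $f$, we have $\mathbb E\,\bar u(f)=U(f)$ and $\mathbb E\,\bar u(f)^2\le v$, where $v=C\log K$.*

Rejected instances contribute zero. The estimator therefore needs only the accepted CL sets, their instances and their values of $\tau$.

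### 3.4 Estimation Error Bound

**Theorem 3.** *Truncate each value of (3) to $[-\sqrt{nv/d},\sqrt{nv/d}]$, and let $\hat f$ maximize the sum over the $n$ instances. Its expected regret is at most $C\sqrt{d\log K/n}$.*

Both proofs are in Appendix B. The next section removes the factor $\log K$.

## 4 Two Questions per Instance

The first step turns the score into the probability of guessing a single label. Given an order on $\mathcal Y$, let $\operatorname{first}(Y)$ be the earliest element of $Y$. The symbol $\bot$ denotes abstention and is placed last.

**Lemma 4.** *There are a random order on $\mathcal Y$ and a jointly distributed random map $A\mapsto z(A)\in A\cup\{\bot\}$ such that, for all $A$ and all $Y\neq\emptyset$,*

$$\Pr[z(A)=\operatorname{first}(Y)]=c_u\,u(A,Y),\qquad c_J=1,\quad c_{F_\alpha}=\alpha(1-\alpha).$$

The proof is in Appendix C. Two questions cannot find $\operatorname{first}(Y)$ in general, but they decide whether it lies in a given interval $I$. It does exactly when the labels before $I$ are accepted and the labels up to the end of $I$ are rejected.

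This leads to an abstract estimation problem. Round $t$ has a finite ordered set $\Omega_t$, visible pointers $z_t(f)\in\Omega_t$, and a hidden set $T_t\subseteq\Omega_t$. The whole sequence is generated in advance, possibly at random. Put $D_t(I)=\mathbb I(I\cap T_t\ne\emptyset)$.

The learner draws an interval $I$ with some probability $\pi_t(I)$ and tests it. Given the sequence, the past and $I$, the result $\xi_t$ must satisfy

$$\mathbb E\,\xi_t=D_t(I),\qquad|\xi_t|\le b,\qquad\mathbb E\,\xi_t^2\le b^2\big(D_t(I)+\pi_t(I)\big)\tag{4}$$

for a constant $b\ge1$. Exact tests satisfy (4) with $b=1$.

> **Algorithm 1: Estimation from interval tests**
>
> **Input:** the class $\mathcal F$, a resolution $\lambda\in(0,1]$, and $\eta=\lambda/(4b)$.
>
> **For** $t=1,\dots,n$:
> 1. Form the probability vector $w_t(f)\propto\exp\big(\eta^2\sum_{i<t}X_i(f)^2\big)$. Let $w_t(I)$ be the total weight of the classifiers pointing into $I$.
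> 2. Cut $\Omega_t$ into $L\le3/\lambda$ intervals, called *cells*, each of which is a single element or has weight at most $\lambda$.
> 3. Draw a cell $I_t$ from $\pi_t(I)=(w_t(I)+\lambda)/(1+\lambda L)$ and test it.
> 4. Set $X_t(f)=\xi_t\,\mathbb I(z_t(f)\in I_t)/\pi_t(I_t)$ for every $f$.
>
> **Output:** the sums $\sum_tX_t(f)$.

For Step 2, mark each element at which the cumulative weight reaches or passes a new positive multiple of $\lambda$. The marked elements and the maximal unmarked runs form at most $2/\lambda+1$ suitable cells.

A classifier in a long cell is credited whenever any element of the cell is hit, so its estimate is biased. This can happen only when the estimate has a large second moment. The weights move toward exactly those classifiers, and so control the bias and the variance together.

**Lemma 5.** *Suppose (4) holds and $\mathbb E|T_t|\le\kappa$ for all $t$, where $\kappa\ge1$ and $\kappa n\ge d$. With $\lambda=\sqrt{d/(\kappa n)}$,*

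$$\mathbb E\max_{f\in\mathcal F}\Big|\sum_{t=1}^n\big(X_t(f)-\mathbb I(z_t(f)\in T_t)\big)\Big|\le193\,b^2\sqrt{\kappa dn}.$$

The size of $\Omega_t$ does not appear. Combining the two lemmas gives the main result.

**Theorem 6.** *Let $u$ be $J$ or $F_\alpha$, and let $n\ge d$. For every $K$ and every class of size $N$, a two-question learner produces estimates $\hat U(f)$ such that, for every distribution,*

$$\mathbb E\max_{f\in\mathcal F}|\hat U(f)-U(f)|\le\frac{200}{c_u}\sqrt{\frac dn}.\tag{5}$$

*Consequently, $\mathcal E_2(n,K,N)$ and $\mathcal E_{\rm full}(n,K,N)$ are both $\Theta(\sqrt{d/n})$, with constants independent of $K$. For any fixed data sequence, (5) also holds with $U(f)$ replaced by $\frac1n\sum_tu(f(\boldsymbol x_t),Y_t)$.*

The last sentence says that two answers per instance approximately reconstruct the supervised training objective. If the unlabeled instances are available beforehand, it also applies to an infinite class, with $N$ the number of its distinct restrictions to them.

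The rate survives annotation errors.

**Theorem 7.** *Suppose every answer, including the answer to a repeated question, is flipped independently with a known probability $\rho\in(0,1/2)$. Then (5) holds with its constant multiplied by $16$, for a learner whose expected number of questions per instance is bounded in terms of $\rho$ alone.*

For two other criteria, Lemma 5 needs only one question.

**Corollary 8.** *Let $k\ge2$ be a known integer with $\mathbb E|Y|\le k$, and let $n\ge d$. With one exact answer per instance and an absolute constant $C$:*

1. *if each classifier predicts one label, the expected excess one-error is at most $C\sqrt{kd/n}$;*
2. *if each classifier predicts at most $k$ labels, the expected excess Hamming risk $\mathbb E|f(\boldsymbol x)\triangle Y|$ is at most $Ck\sqrt{d/n}$.*

For $K\ge2k$, the second rate is optimal even under full supervision, by the argument for (1) with two disjoint label sets of size $k$. Lemma 5, Theorem 6 and Corollary 8 are proved in Appendix D, and Theorem 7 in Appendix E.

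## 5 Limits of Complementary Questions

### 5.1 One Question Is Not Enough

**Theorem 9.** *Let $u$ be $J$ or $F_\alpha$, let $n\ge d$, and put*

$$\Delta=\min\Big\{\sqrt{d\log K/n},\ (d/n)^{1/3}\Big\}.$$

*Then $\mathcal E_1(n,K,N)\le C\Delta$. If $N\ge K^{12}$, then also $\mathcal E_1(n,K,N)\ge c\Delta$. If in addition $K\ge Cn/d$, the lower bound holds for learners that may output classifiers outside $\mathcal F$.*

The proof is in Appendix F. The lower bound covers adaptive proposals. Thus two is the smallest number of questions that gives the supervised rate uniformly in $K$. When $N\ge K^{12}$ and $n\ge d\log^3K$, the random proposals of Section 3 are rate-optimal among one-question learners.

### 5.2 Which Criteria Can Be Learned This Way

Let $\Phi:[0,1]^2\to[0,1]$ be continuous. Consider the score $\Phi(P,R)$, where the precision is $P=|A\cap Y|/|A|$, the recall is $R=|A\cap Y|/|Y|$, and $P=0$ for empty $A$. Under full supervision, every such score can be optimized to fixed accuracy from $\mathcal O(\log N)$ instances.

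**Theorem 10.** *For the score $\Phi$, the following are equivalent.*

1. *For every $\varepsilon>0$, there are $r$ and $C$, depending only on $\Phi$ and $\varepsilon$, such that $\mathcal E_r(n,K,N)\le\varepsilon$ for all $K$, all $N$ and all $n\ge C\log N$.*
2. *$\Phi$ is constant on $\{(P,R):PR=0\}$.*

The proof is in Appendix G. The harmonic mean, the geometric mean and the minimum of precision and recall satisfy the condition. Precision, recall and their arithmetic mean do not.

## 6 Conclusion

For the F-measure and the Jaccard index over finite classes, two complementary questions per instance attain the minimax rate of full supervision, and one question does not. The information lies in which proposals are accepted, which the uniform model of CL sets discards.

The results are statistical, and we report no experiments. Algorithm 1 stores one weight per classifier, and its proposals may contain most of the labels. Efficient implementations, limits on proposal length, and the ranking criteria of [1] other than one-error are not addressed here.

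## Appendix A: The Proof of Theorem 1

Use a single instance. Under $p_1$, let $Y=\{1\}$ with probability $1/2$. Otherwise let $Y=\{2,y\}$, with $y$ uniform in $\mathcal Y\setminus\{2\}$. Obtain $p_2$ by exchanging labels $1$ and $2$.

Fix $s$. Under $p_1$, the CL set in the first case is a uniform $s$-set avoiding $1$. In the second case it is, by symmetry, a uniform $s$-set avoiding $2$. This mixture is unchanged by the exchange, so $p_1$ and $p_2$ give the same data.

Take the constant classifiers $\{1\}$ and $\{2\}$. Under $p_1$,

$$U(\{1\})\ge\tfrac12,\qquad U(\{2\})=\tfrac12u(\{2\},\{1,2\})<\tfrac12.$$

Under $p_2$ the roles are reversed. The learner's output has the same law in both cases, so under one of them it is the worse classifier with probability at least $1/2$.

Finally, $\mathbb E|\{1\}\triangle Y|$ equals $\frac32-\frac1{K-1}$ under $p_1$ and $\frac32$ under $p_2$. ∎

## Appendix B: The Proofs of Theorems 2 and 3

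We first record two standard inequalities. Both use $e^y\le1+y+y^2$ for $|y|\le1$. Write $\mathbb E_t$ for expectation given the past.

Suppose adapted variables satisfy $|\eta X_t(f)|\le1$, and put $V(f)=\sum_t\mathbb E_tX_t(f)^2$. Each of the $2N$ variables

$$\exp\Big(\pm\eta\sum_t(X_t(f)-\mathbb E_tX_t(f))-\eta^2V(f)\Big)$$

has mean at most one. Summing them and applying Jensen's inequality gives

$$\mathbb E\max_f\Big|\sum_t(X_t(f)-\mathbb E_tX_t(f))\Big|\le\frac d\eta+\eta\,\mathbb E\max_fV(f).\tag{6}$$

Next, suppose $|g_t(f)|\le1$ and $w_t(f)\propto\exp(\sum_{i<t}g_i(f))$. In round $t$, the sum of the unnormalized weights is multiplied by $\langle w_t,e^{g_t}\rangle\le\exp\langle w_t,g_t+g_t^2\rangle$. Hence

$$\max_f\sum_tg_t(f)\le d+\sum_t\langle w_t,g_t+g_t^2\rangle.\tag{7}$$

*Proof of Theorem 2.* Fix $A$ and $Y$. The case $A=\emptyset$ is trivial, so let $1\le a\le K$. Condition on $\tau$ and put $B=\mathbb I(S\cap Y=\emptyset)$.

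For the Jaccard index,

$$\Pr[B=1,\nu=0]=e^{-\tau|A\cup Y|},\qquad\Pr[B=1,\nu=1]=|A\setminus Y|\frac\beta{1-\beta}e^{-\tau|A\cup Y|}.$$

Thus $\mathbb E[B\psi_J\mid\tau]=|A\cap Y|e^{-\tau|A\cup Y|}$.

For the F-measure, each label $y$ satisfies

$$\mathbb E\big[B\,(1-\mathbb I(y\in S)/\beta)\mid\tau\big]=\mathbb I(y\in Y)e^{-\tau|Y|}.$$

Thus $\mathbb E[B\psi_{F_\alpha}\mid\tau]=(1-\alpha)^{-1}|A\cap Y|e^{-\tau(|Y|+\gamma a)}$. In both cases, the integral over $\tau>0$ is $u(A,Y)$.

Since $(1-\beta)/\beta\le1/\tau$,

$$\mathbb E[\psi_J^2\mid\tau]\le\Big(a^2+\frac a\tau\Big)e^{-a\tau},\qquad
\mathbb E[\psi_{F_\alpha}^2\mid\tau]\le\frac{a\,e^{-2\gamma a\tau}}{(1-\alpha)^2\tau}.$$

Both are at most $C(a/\tau)e^{-ca\tau}$. Splitting the integral that defines $Z$ at $1/K$ and $1$ gives $Z\le3+\log K$. The second moment of (3) is therefore at most

$$CZ\int_0^\infty ae^{-ca\tau}\Big(\frac1{\sqrt{K\tau}}+1+\tau\Big)\,\mathrm d\tau\le C'Z\Big(\sqrt{a/K}+1+\frac1a\Big)\le C''\log K.$$

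In particular, (3) is integrable. Averaging over $(\boldsymbol x,Y)$ completes the proof. ∎

*Proof of Theorem 3.* Put $\eta=\sqrt{d/(nv)}$. Truncation at $1/\eta$ changes each mean by at most $\eta v$. By (6), the expected largest error of the truncated averages is at most

$$\frac d{\eta n}+2\eta v=3\sqrt{vd/n}.$$

The regret of their maximizer is at most twice the largest error. ∎

## Appendix C: The Proof of Lemma 4

Give the labels independent exponential clocks of rate one, and order them by ringing time. Set $z(\emptyset)=\bot$.

For the Jaccard index, let $z(A)=\operatorname{first}(A)$. This equals $\operatorname{first}(Y)$ exactly when the first label of $A\cup Y$ lies in $A\cap Y$, which has probability $J(A,Y)$.

For the F-measure, let $a=|A|\ge1$, and draw an independent exponential deadline of rate $\gamma a$. Suppose $l$ labels of $A$ ring before the deadline. If $l=0$, abstain. Otherwise, output the last of these labels with probability

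$$\frac{\alpha(a-l+\gamma a)}{\gamma a},$$

and abstain with the remaining probability. The displayed number is at most one, because $\alpha(1+\gamma)=\gamma$.

Fix $y\in A\cap Y$. With probability $1/(|Y|+\gamma a)$, it rings before the deadline and before every other label of $Y$. Condition on this event, on the ringing time of $y$, and on the set of labels of $A$ that have rung by then. Say there are $l$ of them, including $y$.

By memorylessness, the deadline precedes the remaining $a-l$ clocks of $A$ with probability $\gamma a/(a-l+\gamma a)$. So the conditional probability of $z(A)=y$ is exactly $\alpha$, whatever $l$ is. Summing over $y$ gives

$$\Pr[z(A)=\operatorname{first}(Y)]=\frac{\alpha|A\cap Y|}{|Y|+\gamma a}=\alpha(1-\alpha)F_\alpha(A,Y).\qquad∎$$

## Appendix D: The Proofs of Lemma 5, Theorem 6 and Corollary 8

*Proof of Lemma 5.* Let $\mathbb E_t$ condition on the whole sequence of sets and pointers and on the first $t-1$ tests. Since $\lambda L\le3$,

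$$\frac{w_t(I)+\lambda}4\le\pi_t(I)\le w_t(I)+\lambda.\tag{8}$$

In particular, $|\eta X_t(f)|\le1$. Put $Q(f)=\sum_tX_t(f)^2$ and $V(f)=\sum_t\mathbb E_tX_t(f)^2$.

*Second moments.* At most $|T_t|$ cells meet $T_t$. By (4) and (8),

$$\mathbb E_t\langle w_t,X_t^2\rangle\le b^2\sum_Iw_t(I)\frac{D_t(I)+\pi_t(I)}{\pi_t(I)}\le b^2(4|T_t|+1).$$

Apply (7) to $g_t=\eta^2X_t^2\in[0,1]$, for which $g_t+g_t^2\le2g_t$. This gives

$$\mathbb E\max_fQ(f)\le d/\eta^2+10b^2\kappa n.$$

Since $e^{-g}\le1-g/2$ on $[0,1]$, each variable $\exp(\eta^2(V(f)/2-Q(f)))$ has mean at most one. By Jensen's inequality, $\mathbb E\max_f(V(f)/2-Q(f))\le d/\eta^2$. Therefore

$$\mathbb E\max_fV(f)\le4d/\eta^2+20b^2\kappa n.\tag{9}$$

*Bias.* Let $I$ be the cell containing $z_t(f)$. Then $\mathbb E_tX_t(f)=D_t(I)$. This equals $\mathbb I(z_t(f)\in T_t)$ unless $I$ has several elements and $D_t(I)=1$.

In that case $\pi_t(I)\le2\lambda$, and a test of $I$ has mean one and hence second moment at least one. So $\mathbb E_tX_t(f)^2\ge1/(2\lambda)$. In all cases,

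$$\big|\mathbb E_tX_t(f)-\mathbb I(z_t(f)\in T_t)\big|\le2\lambda\,\mathbb E_tX_t(f)^2.$$

The total bias is thus at most $2\lambda V(f)=8b\eta V(f)$.

*Conclusion.* By (6) and (9), the quantity to be bounded is at most

$$\frac d\eta+9b\eta\Big(\frac{4d}{\eta^2}+20b^2\kappa n\Big)\le\frac{148b^2d}\lambda+45b^2\lambda\kappa n=193b^2\sqrt{\kappa dn}.\qquad∎$$

*Proof of Theorem 6.* In each round, draw a fresh order and map $z$ from Lemma 4. Set

$$\Omega_t=\mathcal Y\cup\{\bot\},\qquad z_t(f)=z(f(\boldsymbol x_t)),\qquad T_t=\{\operatorname{first}(Y_t)\}.$$

Two questions give an exact interval test, so Lemma 5 applies with $b=\kappa=1$. Let $\hat U(f)=\sum_tX_t(f)/(c_un)$.

For each $f$, the indicators $\mathbb I(z_t(f)\in T_t)$ are independent over $t$ and have mean $c_uU(f)$. By Hoeffding's maximal inequality, the expected largest deviation of their averages is at most $\sqrt{d/(2n)}$. Together with Lemma 5, this gives (5).

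For fixed data, the indicators are independent with means $c_u\,u(f(\boldsymbol x_t),Y_t)$, and the same argument applies.

A maximizer of $\hat U$ has expected regret at most twice the bound in (5). The matching lower bound is (1). ∎

*Proof of Corollary 8.* For part 1, take $\Omega_t=\mathcal Y$ and $T_t=Y_t$, and let $z_t(f)$ be the predicted label. Proposing $I$ is an exact test of $I$. Apply Lemma 5 with $\kappa=k$, and then Hoeffding's maximal inequality.

For part 2, let $G$ contain each label independently with probability $1/k$, drawn afresh in each round. Take $\Omega_t=G\cup\{\bot\}$ and $T_t=Y_t\cap G$. Then $\kappa=1$, and one question tests an interval.

If $A\cap G=\{y\}$, let $z(A)=y$ with probability $(1-1/k)^{k-|A|}$. In all other cases, abstain. Then

$$\Pr[z(A)\in Y\cap G]=\frac1k\Big(1-\frac1k\Big)^{k-1}|A\cap Y|.$$

The coefficient is at least $1/(ek)$. So $\mathbb E|f(\boldsymbol x)\cap Y|$ is estimated with expected uniform error at most $Ck\sqrt{d/n}$. The unlabeled instances estimate $\mathbb E|f(\boldsymbol x)|$ to the same order. It remains to use $|A\triangle Y|=|A|-2|A\cap Y|+|Y|$, whose last term does not depend on the classifier. ∎

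## Appendix E: The Proof of Theorem 7

We construct a test that satisfies (4) with $b=4$. Fix the selected cell, and write $D=D_t(I)$ and $\pi=\pi_t(I)$.

A *trial* asks the two questions and records whether the smaller proposal was accepted and the larger one rejected. If $D=1$, this has probability $(1-\rho)^2$. If $D=0$, the two true answers agree, and it has probability $\rho(1-\rho)$. These probabilities are known and different.

Repeat the trial, and let $\Lambda$ be the running likelihood ratio of $D=1$ to $D=0$. Stop with $B=0$ when $\Lambda\le1/2$, and with $B=1$ when $\Lambda\ge4/\pi$.

The numbers $q_D=\Pr[B=1\mid D]$ depend only on $\rho$ and $\pi$. The maximal inequality for nonnegative martingales, applied to $\Lambda$ under $D=0$ and to $1/\Lambda$ under $D=1$, gives $q_0\le\pi/4$ and $q_1\ge1/2$. Set

$$\xi=\frac{B-q_0}{q_1-q_0}.$$

Then $\mathbb E\xi=D$ and $|\xi|\le4$. If $D=0$, then $\mathbb E\xi^2\le16q_0\le4\pi$. So (4) holds with $b=4$, and the proof of Theorem 6 applies.

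The process $\log\Lambda$ is a random walk with bounded steps. Its drift is negative for $D=0$ and positive for $D=1$. By Wald's identity, the expected number of trials is at most $C_\rho(1+D\log(1/\pi))$.

Exactly one cell has $D=1$, and it is selected with its own probability $\pi$. Since $\pi\log(1/\pi)\le1$, the expected number of trials in a round is at most $2C_\rho$. ∎

## Appendix F: The Proof of Theorem 9

### F.1 The Upper Bound

Theorem 3 gives the first term. For the second, use the orders and pointers from the proof of Theorem 6, with $\lambda=(d/n)^{1/3}$ and $\eta=\lambda^2/3$. Form the cells $I_1<\dots<I_L$ from the weights

$$w_t(f)\propto\exp\Big(\eta\sum_{i<t}W_i(f)\Big),$$

where $W_t$ is defined below.

Draw $l$ uniformly from $\{1,\dots,L\}$, and propose the labels in $I_1\cup\dots\cup I_l$. Let $B$ indicate rejection. For $z_t(f)\in I_j$, put

$$X_t(f)=LB\,\big(\mathbb I(l=j)-\mathbb I(l=j-1)\big).$$

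Then $\mathbb E_tX_t(f)=D_t(I_j)$, $|\eta X_t(f)|\le1$, and $\mathbb E_tX_t(f)^2\le2L\le6/\lambda$.

Let $H_t(f)=X_t(f)$ if $I_j$ is a single element, and $H_t(f)=0$ otherwise. Let $W_t=X_t-H_t$. Then

$$0\le\mathbb I(z_t(f)\in T_t)-\mathbb E_tH_t(f)\le\mathbb E_tW_t(f).\tag{10}$$

Only one cell meets $T_t$, so $\mathbb E_t\langle w_t,W_t\rangle\le\lambda$. By (7),

$$\mathbb E\max_f\sum_tW_t(f)\le\frac d\eta+n\lambda+\frac{6\eta n}\lambda=6n\lambda.$$

By (6), the expected largest martingale deviation is at most $5n\lambda$ for each of $H$ and $W$. With (10), this gives

$$\mathbb E\max_f\Big|\sum_t\big(H_t(f)-\mathbb I(z_t(f)\in T_t)\big)\Big|\le16n\lambda.$$

Conclude as in Theorem 6, using $\sqrt{d/n}\le\lambda$.

### F.2 The Lower Bound

For $K<16$, use (1). Otherwise, choose a prime $q\in(K/2,K]$ and identify $q$ of the labels with $\mathbb Z_q$. Put

$$h=\min\Big\{\big\lfloor\tfrac14\log_2K\big\rfloor,\ \big\lfloor(n/d)^{1/3}\big\rfloor\Big\},\qquad\delta=\sqrt{\frac{h\log N}{1000\,n}}.$$

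Then $h\ge1$, $2^h\le q/4$, $\delta\le1/(3h)$ and $\delta\ge c\Delta$.

*Step 1: the distributions.* Let $\Gamma$ consist of the triples $g=(j,a,a')$ with $0\le j<h$, $a\in\mathbb Z_q\setminus\{0\}$ and $a'\in\mathbb Z_q$. Put $M=|\Gamma|\le hq^2$ and

$$A_g=\{a'+ai:1\le i\le2^j\}.$$

Call $j$ the *scale* of $g$. Let $Q_j$ be the law of $A_g$ for a uniform $g$ of scale $j$. Define

$$P_*=\frac13Q_0+\frac13Q_{h-1}+\frac1{3h}\sum_jQ_j.$$

For $g$ of scale $j$, obtain $P_g$ from $P_*$ by removing $\delta Q_j$ and adding mass $\delta$ at $A_g$. This is a probability distribution because $\delta\le1/(3h)$. The average of $P_g$ over $\Gamma$ is $P_*$.

An instance is a uniform vector $\boldsymbol x=(g_1,\dots,g_N)\in\Gamma^N$, and the classifiers are $f_\theta(\boldsymbol x)=A_{g_\theta}$. In *world $\theta$*, the label set has law $P_{g_\theta}$. In *world $0$*, it has law $P_*$, independently of $\boldsymbol x$.

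In world $0$, all classifiers have the same score. In world $\theta$, every classifier other than $f_\theta$ keeps that score. The score of $f_\theta$ increases by $\delta(1-\mathbb E\,u(A,A'))$, where $j$ is uniform and $A,A'$ are independent draws from $Q_j$. Given $j$, we have $u(A,A')\le|A\cap A'|/2^j$, whose mean is $2^j/q\le1/4$. So choosing any other classifier costs at least $3\delta/4$.

*Step 2: one answer.* For a proposal $S$, let $k_g(S)$ be the Kullback–Leibler divergence of the answer under $P_g$ from the answer under $P_*$. We claim that

$$\frac1M\sum_gk_g(S)\le\frac{72\delta^2}h,\qquad\max_gk_g(S)\le36q\delta^2.\tag{11}$$

Let $\sigma=|S\cap\mathbb Z_q|/q$. If $\sigma\in\{0,1\}$, the answer is constant and all the divergences vanish. Otherwise, let $\pi_j$ be the rejection probability under $Q_j$.

Any two terms of a random progression form a uniform pair of distinct elements of $\mathbb Z_q$. So under $Q_j$, the count $|Y\cap S|$ has mean $\mu_j=2^j\sigma$ and variance at most $\mu_j(1-\sigma)$.

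Markov's inequality gives $\pi_j\le\mu_j$, and Chebyshev's inequality gives $1-\pi_j\le(1-\sigma)/\mu_j$. Considering a single term of the progression gives $1-\pi_j\le1-\sigma$. With $\mu=\min\{1,\mu_{h-1}\}$, it follows that

$$\sum_j\pi_j(1-\pi_j)\le(1-\sigma)\sum_j\min\{\mu_j,1/\mu_j\}\le4\mu(1-\sigma).$$

The second moment method gives $\pi_{h-1}\ge\mu_{h-1}/(1+\mu_{h-1})\ge\mu/2$. Also, $1-\pi_0=1-\sigma$. The rejection probability $\bar\pi$ under $P_*$ therefore satisfies

$$\bar\pi(1-\bar\pi)\ge\frac{\mu(1-\sigma)}{18}\ge\frac{\sigma(1-\sigma)}{18}\ge\frac1{36q}.$$

For $g$ of scale $j$, the chi-square bound on the divergence gives

$$k_g(S)\le\frac{\delta^2\big(\mathbb I(A_g\cap S\ne\emptyset)-\pi_j\big)^2}{\bar\pi(1-\bar\pi)}.$$

Averaging and maximizing over $g$ proves (11).

*Step 3: $n$ adaptive answers.* Include the learner's randomness in the transcript, and let $\mathbb P_\theta$ be its law in world $\theta$. Let $\mathcal L$ be any set of at most $\sqrt N$ indices computed from the transcript. We claim that

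$$\frac1N\sum_\theta\mathbb P_\theta[\theta\in\mathcal L]\le\frac12.\tag{12}$$

Let $\Lambda_t(\theta)$ be the likelihood ratio of world $\theta$ to world $0$ after $t$ rounds. Call $\theta$ *active* in round $t$ if $\Lambda_i(\theta)\le\sqrt N$ for all $i<t$. Let $\mathbb P'_\theta$ generate answers as in world $\theta$ while $\theta$ is active, and as in world $0$ afterwards. By the chain rule,

$$\frac1N\sum_\theta\mathrm{KL}(\mathbb P'_\theta\|\mathbb P_0)=\sum_t\mathbb E_0\sum_\theta v_{t,\theta}\,k_{g_{t,\theta}}(S_t),\qquad v_{t,\theta}=\frac{\Lambda_{t-1}(\theta)\,\mathbb I(\theta\text{ active in round }t)}N.$$

Fix $t$ and put $v=\sum_\theta v_{t,\theta}$. Then $\mathbb E_0v\le1$ and $v_{t,\theta}\le N^{-1/2}$. These weights are determined before $\boldsymbol x_t$ is drawn.

Given the past, the variable $m_g=\sum_\theta v_{t,\theta}\mathbb I(g_{t,\theta}=g)$ has mean $v/M$ and variance at most $vN^{-1/2}/M$. Hence

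$$\mathbb E_0\sum_g|m_g-v/M|\le\sqrt M\,N^{-1/4}.$$

Since (11) holds for every $S$, it applies however $S_t$ depends on $\boldsymbol x_t$. So round $t$ contributes at most

$$\frac{72\delta^2}h+36q\delta^2\sqrt M\,N^{-1/4}\le\frac{108\delta^2}h.$$

Here we used $hq\sqrt M\le h^{3/2}q^2\le q^3\le N^{1/4}$. The average divergence is thus at most $0.108\log N$.

Let $G_\theta$ be the event that $\theta\in\mathcal L$ or $\max_{t\le n}\Lambda_t(\theta)>\sqrt N$. The laws $\mathbb P_\theta$ and $\mathbb P'_\theta$ agree on its complement, so they give it the same probability. By the martingale maximal inequality, the average of $\mathbb P_0[G_\theta]$ is at most $2/\sqrt N$.

For any two laws and any event, $P[G]\log(1/Q[G])\le\mathrm{KL}(P\|Q)+\log2$. Applying this to the pair consisting of a uniform $\theta$ and the transcript gives

$$\frac1N\sum_\theta\mathbb P_\theta[G_\theta]\le\frac{0.108\log N+\log2}{\frac12\log N-\log2}\le\frac12,$$

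because $N\ge16^{12}$. This proves (12).

Taking $\mathcal L$ to be the index of the output, Step 1 gives expected regret at least $3\delta/8$ in some world.

*Step 4: outputs outside the class.* Set $\alpha=1$ in the Jaccard case. For any nonempty set $A$, we have $u(A,Y)\le|A\cap Y|/(\alpha|A|)$. So every set has mean score at most $2^h/(\alpha q)\le2K^{-3/4}/\alpha$ under each $Q_j$. If $K\ge Cn/d$ with $C$ large enough, this is at most $\delta/8$.

For an arbitrary output $\hat f$, put

$$e_\theta=\mathbb E_{\boldsymbol x}u(\hat f(\boldsymbol x),A_{g_\theta}),\qquad\mathcal L=\{\theta:e_\theta\ge1/2\}.$$

Suppose $\mathcal L$ is nonempty. For a fresh $\boldsymbol x$, the empirical law of $(g_\theta)_{\theta\in\mathcal L}$ has expected total variation distance at most $\frac12\sqrt{M/|\mathcal L|}$ from the uniform law on $\Gamma$. Hence

$$\frac12\le\frac18+\frac12\sqrt{M/|\mathcal L|},$$

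which gives $|\mathcal L|\le2M\le\sqrt N$.

In world $\theta$, we have $U(f_\theta)\ge\delta$ and $U(\hat f)\le\delta/8+\delta e_\theta$. The regret is therefore at least $3\delta/8$ if $\theta\notin\mathcal L$, and at least $-\delta/8$ otherwise. By (12), its average is at least $\delta/8$. ∎

## Appendix G: The Proof of Theorem 10

*Condition 2 implies condition 1.* In terms of precision and recall,

$$F_\alpha=\frac{PR}{\alpha R+(1-\alpha)P},$$

extended continuously by zero where $PR=0$. The functions $F_{1/2}$ and $F_{1/3}$ are positive on $(0,1]^2$ and separate its points. By the Stone–Weierstrass theorem, $\Phi-\Phi(0,0)$ is within $\varepsilon/4$ of a polynomial in these two functions with no constant term.

Consider a monomial of degree $j$. Take $j$ independent copies of Lemma 4, one for each factor. Let the pointer be the tuple of the $j$ pointers, and let the hidden element be the tuple of the $j$ first labels. They coincide with probability equal to a positive constant times the monomial.

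Order the tuples lexicographically. Two questions tell whether one hidden coordinate lies before, at, or after a given label. So $4j$ questions compare the hidden tuple with both endpoints of an interval.

As in Theorem 6, the mean of the monomial is then estimated with expected uniform error $\mathcal O(\sqrt{d/n})$. Do this for each of the finitely many monomials, on the same instances. Maximizing the estimated polynomial gives expected regret at most $\varepsilon/2+C_{\Phi,\varepsilon}\sqrt{d/n}$, which proves condition 1.

*Condition 1 implies condition 2.* Suppose condition 2 fails. By continuity, there is a rational $i/m\in(0,1]$ such that $\Phi(i/m,0)$ or $\Phi(0,i/m)$ differs from $\Phi(0,0)$.

Let $z$ range over $\mathbb F_2^l$, let $\theta$ range over its nonzero elements, and put $N=2^l-1$. Use a single instance and constant classifiers $A_\theta$, defined as follows.

- In the first case, take disjoint sets $A_\theta$ of size $m$. Let $Y_z$ consist of one extra label and $i$ labels from each $A_\theta$ with $\theta\cdot z=1$.
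- In the second case, take disjoint sets $Y_z$ of size $m$. Let $A_\theta$ consist of $i$ labels from each $Y_z$ with $\theta\cdot z=1$.

If $\theta\cdot z=0$, then $(P,R)=(0,0)$. Otherwise, $(P,R)$ is a point that depends only on $l$ and tends to $(i/m,0)$ or $(0,i/m)$, respectively.

For large $l$, the score of $A_\theta$ on $Y_z$ is therefore $c'_l+c_l\chi_\theta(z)$. Here $c_l\ge c>0$, and $\chi_\theta(z)=\pm(-1)^{\theta\cdot z}$ with a common sign. The functions $\chi_\theta$ have mean zero and are orthonormal under the uniform law.

In world $0$, let $z$ be uniform. In world $\theta$, give it density $1+\chi_\theta/2$. In that world, every classifier other than $A_\theta$ has regret $c_l/2$.

Given the past and the learner's randomness, the answers in one round form a function $T(z)$ with at most $2^r$ values. Their likelihood ratio is $1+e_\theta/2$, where $e_\theta=\mathbb E_0[\chi_\theta\mid T]$. Conditioning on $T$ is an orthogonal projection of rank at most $2^r$, so

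$$\sum_\theta\mathbb E_0e_\theta^2\le2^r.$$

Since $-\log(1+y)\le-y+y^2$ for $|y|\le1/2$, the chain rule gives

$$\frac1N\sum_\theta\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)\le\frac{n2^r}{4N}.$$

By Pinsker's inequality, the average probability of selecting $A_\theta$ in world $\theta$ is at most $1/N+\sqrt{n2^r/(8N)}$. For fixed $r$ and $C$, and $n=\lceil C\log N\rceil$, this tends to zero as $l\to\infty$. The minimax regret then exceeds $c/4$, so condition 1 fails. ∎
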